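\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bS}{\bar{\mathcal{S}}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\varmix}{\Delta^{mix}}
\newcommand{\varmixsq}{\Delta^{2mix}}

\title{Freezing the Error: A Short Proof of the High-Dimensional\\ Limit of SGD in the Teacher-Mixture Model}
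\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier can favour different sub-populations at different stages of training. Jain, Nobahari, Baratin and Sarao Mannelli explain this through a limit theorem: for online stochastic gradient descent on a Gaussian mixture with one teacher per cluster, the order parameters converge, uniformly on bounded time intervals, to the solution of an explicit differential equation. Their proof invokes a general diffusion limit. We give a self-contained proof of about one page, for any number of clusters and any learning rate. It follows a single scalar, the squared distance to the solution, and freezes it when it first exceeds the tolerance. Expanding a square controls its mean, and Markov's inequality finishes the argument. No tightness, martingale decomposition or pathwise comparison is needed. The proof gives the rate $d^{-1/2}$ in dimension $d$, and for stable learning rates it extends to $o(d^2)$ steps.
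\end{abstract}

\section{Introduction}

The errors that a classifier makes on different groups depend on when its training is stopped. Jain et al.~\cite{jain} studied this dependence in the teacher-mixture (TM) model~\cite{mannelli}, where each group is a Gaussian cluster with its own labelling rule. They found that a linear student trained by online stochastic gradient descent (SGD) can switch its preferred group twice. The analysis rests on their main theorem, \cite[Theorem~3.3]{jain}: in high dimension, finitely many order parameters track a system of ordinary differential equations (ODEs).

The proof in~\cite{jain} computes the mean updates term by term for two clusters. It then applies the limit theorem of Ben Arous, Gheissari and Jagannath~\cite[Theorem~2.3]{benarous}, which relies on tightness and a martingale problem, and sketches why the limiting diffusion coefficient is zero. The shortest alternative known to us is the textbook combination of a martingale maximal inequality with Gronwall's lemma~\cite{darling,warnke}. It treats the noise, the propagation of errors and the confinement of the trajectory as three separate problems.

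Here one inequality handles all three. Let $V_k$ be the squared error after $k$ steps, plus $1/d$. As long as the error is at most $1$,
\begin{equation}\label{eq:key}
\E[V_{k+1}\mid\text{past}]\le (1+C/d)\,V_k .
\end{equation}
If $V_k$ is frozen once the error exceeds the tolerance, the inequality holds at every step. After $dT$ steps the mean of the frozen quantity is still $O(1/d)$, so freezing is unlikely to have occurred. This is the theorem.

The paper provides:
\begin{itemize}
\item \textbf{A short proof}: Appendix~\ref{app:proofs} proves the theorem from the definition of the model, including the computation of the drift. It uses no result of~\cite{jain} and no external limit theorem.
\item \textbf{Explicit dynamics}: One vector identity gives the ODEs for any number of clusters. We also rederive the two-cluster solution, \cite[Theorem~3.4]{jain}.
\item \textbf{Quantitative bounds}: The error is of order $d^{-1/2}$ in probability. For stable learning rates, it tends to zero over any $o(d^2)$ steps.
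\end{itemize}

\subsection{Further related works}

\textbf{Order parameters for online learning.}
The ODE description goes back to Saad and Solla~\cite{saad} and Biehl and Schwarze~\cite{biehl}. Wang, Hu and Lu~\cite{wang} and Goldt et al.~\cite{goldt} bound the expected error at each time by coupling with auxiliary processes. Non-asymptotic bounds for two-layer networks appear in~\cite{veiga,arnaboldi}. Collins-Woodfin and Seroussi~\cite{collins} treat anisotropic mixtures through Doob decompositions and resolvents, with stronger tail bounds than ours. They assume that the loss is pseudo-Lipschitz in the teacher's pre-activation, which fails for sign labels.

\textbf{The differential equation method.}
ODE limits of Markov chains were established by Kurtz~\cite{kurtz}. Darling and Norris~\cite[Theorem~4.1]{darling} give a short version based on Doob's $L^2$ inequality. Warnke~\cite{warnke} gives one based on the Azuma--Hoeffding inequality, and notes that one may stop on leaving a tube around the solution. Kara and Martins~\cite{kara} give an elementary treatment for population games. Section~\ref{sec:saving} compares our argument with that of~\cite{darling}.

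\textbf{Second moments and Lyapunov functions.}
Both ingredients of our argument have precedents. Armbruster~\cite{armbruster} gives an elementary proof of mean-square convergence to a mean-field limit. His state space is bounded and his supremum over time lies outside the expectation, so the result does not yield the pathwise statement needed here. Bounding an exit probability by a stopped Lyapunov function is Kushner's method~\cite{kushner}, and the same device underlies Kolmogorov's maximal inequality. What we add is the observation that, applied to the squared tracking error, it gives the whole theorem from two crude one-step estimates.

\section{Problem setup}\label{sec:setup}

\textbf{Data distribution.}
Fix $m\ge1$, probabilities $\rho_1,\dots,\rho_m>0$ summing to one, and variances $\Delta_1,\dots,\Delta_m>0$. Cluster $j$ has a centre $\bmu_j\in\R^d$ and a teacher $\bth_j\in\R^d$. To generate a sample, draw $J$ with $\PP(J=j)=\rho_j$ and an independent $\z\sim\mathcal N(0,I_d)$, and set
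\begin{equation}
\x=\bmu_J+\sqrt{\Delta_J}\,\z,\qquad y=\sign(\bth_J\cdot\x).
\end{equation}
As in~\cite{jain}, we take $|\bmu_j|\le B$ with $B$ independent of $d$, and $|\bth_j|=1$. The latter is only a normalisation: rescaling a teacher leaves the labels unchanged and multiplies the overlap $R_j$ below by a constant. The vectors are otherwise arbitrary and may be linearly dependent.

\textbf{Model.}
A student $\bu\in\R^d$ predicts $\bu\cdot\x$ and has residual $\delta=y-\bu\cdot\x$. Given independent samples $(\x^k,y^k)$ and a fixed $\eta>0$, online SGD on the loss $\delta^2$ reads
\begin{equation}\label{eq:sgd}
\bu^{k+1}=\bu^k+\frac{\eta}{d}\,\delta^k\x^k,\qquad \delta^k=y^k-\bu^k\cdot\x^k .
\end{equation}
This is the model of~\cite{jain}, whose vectors are $\boldsymbol w=\sqrt d\,\bu$, $\boldsymbol v_j=\sqrt d\,\bmu_j$ and $\overline{\boldsymbol w}_j=\sqrt d\,\bth_j$.

\section{SGD analysis}\label{sec:sgd}

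This section states the results, numbered to match~\cite{jain}. Complete proofs are in the Appendix.

\subsection{Order parameters}

The order parameters form the vector $\cS=(M,R,Q)\in\R^{2m+1}$, where
\begin{equation}
M_j=\bu\cdot\bmu_j,\qquad R_j=\bu\cdot\bth_j,\qquad Q=|\bu|^2 .
\end{equation}
Write $\av{\cdot}_j$ for the average over a sample from cluster $j$, and $\phi,\Phi$ for the standard normal density and distribution function. Put
\[
s_j=\frac{\bth_j\cdot\bmu_j}{\sqrt{\Delta_j}},\qquad \alpha_j=1-2\Phi(-s_j),\qquad \beta_j=2\sqrt{\Delta_j}\,\phi(s_j).
\]

\begin{lemma}\label{lem:averages}
For every student $\bu$, the mean update direction and the generalisation error on cluster $j$ are
\begin{align}
\av{\delta\x}_j&=(\alpha_j-M_j)\bmu_j+\beta_j\bth_j-\Delta_j\bu,\label{eq:direction}\\
\epsilon_j:=\av{\delta^2}_j&=1-2\alpha_jM_j-2\beta_jR_j+M_j^2+\Delta_jQ.\label{eq:error}
\end{align}
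\end{lemma}

Let $\Delta\cS^k=\cS^{k+1}-\cS^k$ and $N=|\x|^2/d$. Omitting the index $k$, Eq.~\eqref{eq:sgd} gives
\begin{equation}\label{eq:updates}
d\,\Delta M_j=\eta\delta\,\bmu_j\cdot\x,\qquad
d\,\Delta R_j=\eta\delta\,\bth_j\cdot\x,\qquad
d\,\Delta Q=2\eta\delta\,\bu\cdot\x+\eta^2\delta^2N .
\end{equation}

\subsection{High dimensional dynamics}

Set $\varmix=\sum_l\rho_l\Delta_l$ and $\bp(M)=\sum_l\rho_l[(\alpha_l-M_l)\bmu_l+\beta_l\bth_l]$. Define a vector field $f$ on $\R^{2m+1}$ by
\begin{equation}\label{eq:f}
\begin{aligned}
f_{M_j}&=\eta\big(\bmu_j\cdot\bp(M)-\varmix M_j\big),\qquad
f_{R_j}=\eta\big(\bth_j\cdot\bp(M)-\varmix R_j\big),\\
f_Q&=2\eta\sum_l\rho_l\big(\alpha_lM_l+\beta_lR_l-M_l^2-\Delta_lQ\big)+\eta^2\sum_l\rho_l\Delta_l\epsilon_l ,
\end{aligned}
\end{equation}
with $\epsilon_l$ the polynomial in~\eqref{eq:error}. The components of $f$ have degree at most two, and their coefficients are bounded uniformly in $d$. For two opposite clusters this is the drift of~\cite{jain}; see Appendix~\ref{app:notation}. Let $\E_k$ denote expectation given the samples with index less than $k$.

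\begin{lemma}\label{lem:step}
For every $K$ there is a constant $C$, independent of $d$ and $k$, such that whenever $|\cS^k|\le K$,
\[
\Big|\E_k\Delta\cS^k-\frac1d f(\cS^k)\Big|\le \frac{C}{d^{3/2}},\qquad
\E_k|\Delta\cS^k|^2\le\frac{C}{d^2}.
\]
\end{lemma}

We compare the iterates, at time $t=k/d$, with a solution of
\begin{equation}\label{eq:ode}
\bS'(t)=f(\bS(t)).
\end{equation}

\begin{theorem}\label{thm:main}
Solutions of~\eqref{eq:ode} exist for all $t\ge0$. Fix $T>0$. There is a constant $C$, depending only on $T,B,m,\eta,(\rho_j,\Delta_j)_j$, such that for all $d$, all $0<r\le1$ and all deterministic $\bu^0$ and $\bS(0)$ with $|\bS(0)|\le B$,
\begin{equation}\label{eq:main}
\PP\Big(\max_{0\le k\le dT}|\cS^k-\bS(k/d)|>r\Big)\le\frac{C}{r^2}\Big(|\cS^0-\bS(0)|^2+\frac1d\Big).
\end{equation}
More generally, let $(\bu^0,\bS(0))$ be independent of the samples, with $\bS(0)$ bounded in probability and $\cS^0-\bS(0)\xrightarrow{P}0$. Then
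\begin{equation}\label{eq:limit}
\max_{0\le k\le dT}|\cS^k-\bS(k/d)|\xrightarrow{P}0\qquad\text{as }d\to\infty .
\end{equation}
\end{theorem}

Eq.~\eqref{eq:limit} is \cite[Theorem~3.3]{jain}, with its implicit hypothesis on the initial condition spelled out. By~\eqref{eq:error}, the same uniform approximation holds for the generalisation error of each cluster.

\subsection{Solving the ODEs}

Consider two clusters, indexed by $\pm$, with centres $\pm\bmu$. Write $M=\bu\cdot\bmu$ and $v=|\bmu|^2$. With $\varmixsq=\sum_l\rho_l\Delta_l^2$, the relevant rates are
\[
\lambda_M=\eta(v+\varmix),\qquad\lambda_R=\eta\varmix,\qquad\lambda_Q=\eta(2\varmix-\eta\varmixsq).
\]

\begin{theorem}\label{thm:solution}
If $\lambda_Q\notin\{0,\lambda_R,\lambda_M\}$, the solution of~\eqref{eq:ode} for these two clusters is
\begin{align*}
M(t)&=M_0e^{-\lambda_Mt}+M^\infty(1-e^{-\lambda_Mt}),\\
R_\pm(t)&=R_\pm^0e^{-\lambda_Rt}+R_\pm^\infty(1-e^{-\lambda_Rt})+k_1^\pm(e^{-\lambda_Rt}-e^{-\lambda_Mt}),\\
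Q(t)&=Q_0e^{-\lambda_Qt}+Q^\infty(1-e^{-\lambda_Qt})+k_2(e^{-\lambda_Qt}-e^{-\lambda_Rt})\\
&\quad+k_3(e^{-\lambda_Qt}-e^{-\lambda_Mt})+k_4(e^{-\lambda_Qt}-e^{-2\lambda_Mt}),
\end{align*}
with the constants of Appendix~\ref{app:solutions}. If $\lambda_Q$ equals $0$, $\lambda_R$ or $\lambda_M$, the term carrying $Q^\infty$, $k_2$ or $k_3$ respectively becomes a multiple of $te^{-\lambda_Qt}$.
\end{theorem}

\section{Insights}

\subsection{Where the saving comes from}\label{sec:saving}

\emph{The limit.} The natural benchmark is a discrete-time version of~\cite[Theorem~4.1]{darling}. It also needs Lemma~\ref{lem:step} as input. It then stops the process on leaving a bounded set, splits it into a martingale and a compensator, and bounds the supremum of the martingale by Doob's inequality. On the event that this supremum is small, it applies Gronwall's lemma to each path and finally checks that the process was never stopped.

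Our proof takes expectations before iterating. The noise therefore drops out of the cross term at every step and is never accumulated into a process of its own. The stopping time is the failure event of the theorem, so it supplies both the boundedness of the iterates and the maximum over $k$, and it never has to be removed. All that remains of Gronwall's lemma is $(1+C/d)^{dT}\le e^{CT}$.

\emph{The drift.} Projections of the single identity~\eqref{eq:direction} give all the mean updates except $\E[\delta^2N]$, which is the longest calculation in~\cite{jain}. Inequality~\eqref{eq:key} tolerates an error of order $d^{-1/2}$ in the drift. One use of Cauchy--Schwarz therefore suffices to replace $N$ by $\Delta_J$. The label is never differentiated, so its discontinuity plays no role.

\subsection{Long training times}

The final bias is read off in~\cite{jain} from the limit $t\to\infty$ of the ODEs, while Theorem~\ref{thm:main} concerns a fixed horizon. The one-step expansion retains the sign of the drift, so it can use the stability of the ODEs to reach growing horizons.

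\begin{proposition}\label{prop:long}
Let $m$ be arbitrary and $\eta<2\varmix/\varmixsq$. If $\bu^0$ is deterministic, $\bS(0)=\cS^0$ and $|\cS^0|\le B$, then the probability in~\eqref{eq:main} is at most $CT/(r^2d)$, with $C$ independent of $T$, $d$ and $r\in(0,1]$.
\end{proposition}

Thus the ODEs remain accurate for $T=o(d)$, that is, over $o(d^2)$ samples. The proof is in Appendix~\ref{app:long} and is not needed for Theorem~\ref{thm:main}.

\section{Conclusion}

The high-dimensional limit of the TM model follows from the first two moments of one SGD step and a recursion for the frozen squared error. The recursion uses only Lemma~\ref{lem:step}, a bounded solution and a locally Lipschitz drift. It is therefore available for other losses or reweighting schemes once these three properties are checked. It gives polynomial tail bounds; exponential ones would require more than second moments.

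\newpage
\appendix
\numberwithin{equation}{section}
\part*{Appendix}

\section{Problem setup and notation}\label{app:notation}

\begin{enumerate}
\item $|\cdot|$ is the Euclidean norm, and $k\wedge\tau=\min(k,\tau)$.
\item $\|\cdot\|_p$ is the $L^p$ norm over one fresh sample, with the student held fixed.
\item $C$ may change from line to line. It depends only on $B,m,\eta,(\rho_j,\Delta_j)_j$ and, where they appear, on $K$ and $T$. It never depends on $d$, $k$ or $r$.
\item Our $\alpha_j,\beta_j$ are those of the appendix of~\cite{jain}. For two opposite clusters, \eqref{eq:f} is the limiting drift displayed there, after correcting the misprint $\beta_-R_+$ in $f_Q$ to $\beta_-R_-$.
\end{enumerate}

\section{Proof of the main theorem}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:averages}}

In cluster $j$ the label is $y=\sign(s_j+\zeta)$, where $\zeta=\bth_j\cdot\z$ is standard normal. Hence $\av{y}_j=\alpha_j$ and $\av{y\zeta}_j=2\int_{-s_j}^\infty s\,\phi(s)\,ds=2\phi(s_j)$. The remainder $\z-\zeta\bth_j$ is centred and independent of $\zeta$, so
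\[
\av{y\x}_j=\alpha_j\bmu_j+\beta_j\bth_j .
\]
Also $\av{\x\x^\top}_j=\bmu_j\bmu_j^\top+\Delta_jI_d$. Substitute these into $\delta\x=y\x-\x\x^\top\bu$ and $\delta^2=1-2\bu\cdot y\x+\bu^\top\x\x^\top\bu$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

Fix $\bu=\bu^k$, so that $|\bu|^2\le K$. For any fixed vector $\ba$ we have $\|\ba\cdot\x\|_8\le C|\ba|$, because $\ba\cdot\z\sim\mathcal N(0,|\ba|^2)$. Thus $\bu\cdot\x$, $\bmu_j\cdot\x$, $\bth_j\cdot\x$, $\delta$ and the coordinates $x_i$ are bounded in $L^8$. The average $N$ of the $x_i^2$ is then bounded in $L^4$. By H\"older's inequality, the right-hand sides of~\eqref{eq:updates} are bounded in $L^2$. This is the second claim.

If $N$ is replaced by $\Delta_J$, those right-hand sides have mean exactly $f(\cS^k)$, by Lemma~\ref{lem:averages}. Given $J$, the $x_i^2$ are independent with bounded variance, and $N$ has mean $\Delta_J+|\bmu_J|^2/d$. So $\|N-\Delta_J\|_2\le C/\sqrt d$, and the replacement changes the mean by at most $\eta^2\|\delta^2\|_2\|N-\Delta_J\|_2\le C/\sqrt d$. Dividing by $d$ gives the first claim. \qed

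\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By~\eqref{eq:f}, $(M,R)$ solves an affine system with constant coefficients, and $Q$ solves a scalar linear equation forced by a polynomial in $(M,R)$. All coefficients are bounded uniformly in $d$. Hence $\bS$ exists for all time and $|\bS(t)|\le K-1$ on $[0,T]$, for some $K$ independent of $d$. On the ball of radius $K$, the field $f$ is bounded by $C$ and $C$-Lipschitz. Put
\[
n=\lfloor dT\rfloor,\qquad e_k=\cS^k-\bS(k/d),\qquad V_k=|e_k|^2+1/d .
\]

\paragraph{One step.}
Suppose that $k<n$ and $|e_k|\le1$, so that $|\cS^k|\le K$. The error changes by
\[
D=e_{k+1}-e_k=\Delta\cS^k-\int_{k/d}^{(k+1)/d}f(\bS(t))\,dt .
\]
On the range of integration $|\cS^k-\bS(t)|\le|e_k|+C/d$, and therefore $|f(\cS^k)-f(\bS(t))|\le C\sqrt{V_k}$. Since $1/d\le V_k$, Lemma~\ref{lem:step} gives $|\E_kD|\le C\sqrt{V_k}/d$ and $\E_k|D|^2\le C/d^2\le CV_k/d$. Expanding the square,
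\begin{equation}\label{eq:onestep}
\E_kV_{k+1}=V_k+2\,e_k\cdot\E_kD+\E_k|D|^2\le(1+C/d)\,V_k .
\end{equation}

\paragraph{Freezing.}
Let $\tau$ be the first $k$ with $|e_k|>r$, or $\infty$ if there is none. Whether $\tau>k$ is decided by the samples with index less than $k$. If $\tau>k$, then \eqref{eq:onestep} applies. If $\tau\le k$, then $V_{(k+1)\wedge\tau}=V_{k\wedge\tau}$. Hence $\E V_{(k+1)\wedge\tau}\le(1+C/d)\,\E V_{k\wedge\tau}$ for all $k<n$. Since $V_{n\wedge\tau}>r^2$ when $\tau\le n$,
\[
r^2\,\PP(\tau\le n)\le\E V_{n\wedge\tau}\le(1+C/d)^nV_0\le e^{CT}V_0 .
\]
This is~\eqref{eq:main}.

For random initial data, conditioning gives $\PP(\tau\le n)\le\PP(|\bS(0)|>B)+\E\min(1,CV_0/r^2)$. Letting $d\to\infty$ and then $B\to\infty$ proves~\eqref{eq:limit}. \qed

\paragraph{Remark.}
The field $f$ depends on $d$ only through the inner products of the centres and teachers. If these converge, one may define $\bS$ with the limiting field $f^\infty$ instead. Then $\gamma_d=\sup_{|\cS|\le K}|f-f^\infty|\to0$, the bound on $|\E_kD|$ gains a term $\gamma_d/d$, and the same proof works with $V_k=|e_k|^2+1/d+\gamma_d^2$.

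\section{ODE solutions}\label{app:solutions}

We prove Theorem~\ref{thm:solution}. For opposite centres, $M_\pm=\pm M$ and $\bp=\bb-M\bmu$, where $\bb=\sum_\pm\rho_\pm(\pm\alpha_\pm\bmu+\beta_\pm\bth_\pm)$. Set
\[
\omega_\pm=2\rho_\pm(1-\eta\Delta_\pm),\qquad a=\omega_+\alpha_+-\omega_-\alpha_-,\qquad h_\pm=\omega_\pm\beta_\pm,\qquad q=2-\eta\varmix .
\]
With $F(M,R)=\eta\varmix+aM+\sum_\pm h_\pm R_\pm-qM^2$, the system~\eqref{eq:ode} becomes
\[
M'=-\lambda_MM+\eta\,\bmu\cdot\bb,\qquad
R_\pm'=-\lambda_RR_\pm+\eta\,\bth_\pm\cdot(\bb-M\bmu),\qquad
Q'=-\lambda_QQ+\eta F(M,R).
\]
Differentiation shows that $X'=-\lambda X+\sum_ic_ie^{-\nu_it}$ is solved by
\begin{equation}\label{eq:scalar}
X(t)=X(0)e^{-\lambda t}+\sum_i\frac{c_i}{\nu_i-\lambda}\big(e^{-\lambda t}-e^{-\nu_it}\big),
\end{equation}
where a term with $\nu_i=\lambda$ is read as $c_ite^{-\lambda t}$. We apply this to the three equations in turn.

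\paragraph{$M$ and $R_\pm$.}
The forcing of $M$ is constant, and that of $R_\pm$ then has rates $0$ and $\lambda_M$. This gives the stated formulas with
\[
M^\infty=\frac{\bmu\cdot\bb}{v+\varmix},\qquad
R_\pm^\infty=\frac{\bth_\pm\cdot(\bb-M^\infty\bmu)}{\varmix},\qquad
k_1^\pm=\frac{(\bth_\pm\cdot\bmu)(M^\infty-M_0)}{v},
\]
and $k_1^\pm=0$ if $v=0$.

\paragraph{$Q$.}
Substituting $M(t)$ and $R_\pm(t)$ gives $F=F_1+F_2e^{-\lambda_Rt}+F_3e^{-\lambda_Mt}+F_4e^{-2\lambda_Mt}$, where
\begin{align*}
F_1&=F(M^\infty,R^\infty),&
F_2&=\textstyle\sum_\pm h_\pm(R_\pm^0-R_\pm^\infty+k_1^\pm),\\
F_3&=(a-2qM^\infty)(M_0-M^\infty)-\textstyle\sum_\pm h_\pm k_1^\pm,&
F_4&=-q(M_0-M^\infty)^2 .
\end{align*}
By~\eqref{eq:scalar},
\[
Q^\infty=\frac{\eta F_1}{\lambda_Q},\qquad
k_2=\frac{\eta F_2}{\lambda_R-\lambda_Q},\qquad
k_3=\frac{\eta F_3}{\lambda_M-\lambda_Q},\qquad
k_4=\frac{\eta F_4}{2\lambda_M-\lambda_Q}.
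\]
The last denominator is always positive. If another one vanishes, the corresponding term of $Q(t)$ is $\eta F_ite^{-\lambda_Qt}$. \qed

These constants agree with the general solution in~\cite{jain}, except that the $k_3$ printed there has the opposite sign of $v$ in its denominator and lacks the factor $2$ in $2qM^\infty$.

\section{Long training times}\label{app:long}

We prove Proposition~\ref{prop:long}. In this section no constant depends on $T$. Let $c=\min(\lambda_R,\lambda_Q)$, which is positive by hypothesis.

The linear part of $f_M$ is $-\lambda_RI-\eta G$, where $(GM)_j=\bmu_j\cdot\sum_l\rho_lM_l\bmu_l$. The map $G$ is non-negative for the inner product weighted by $\rho$, because
\[
\sum_j\rho_jM_j(GM)_j=\Big|\sum_l\rho_lM_l\bmu_l\Big|^2 .
\]
Each of the blocks $M,R,Q$ is therefore damped at rate at least $c$, and is forced only by constants and by the preceding blocks. So $|\bS(t)|\le K-1$ for all $t\ge0$, with $K$ independent of $d$.

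For $0<\kappa\le1$, define $|e|_\kappa^2=\sum_j\rho_je_{M_j}^2+\kappa^2|e_R|^2+\kappa^4e_Q^2$, with inner product $(\cdot,\cdot)_\kappa$. For $\cS,\tilde\cS$ in the ball of radius $K$ and $e=\cS-\tilde\cS$,
\[
\big(e,f(\cS)-f(\tilde\cS)\big)_\kappa
\le-c|e|_\kappa^2+C\kappa^2|e_R||e_M|+C\kappa^4|e_Q|\big(|e_M|+|e_R|\big)
\le(-c+C\kappa)|e|_\kappa^2,
\]
where $C$ does not depend on $\kappa$. Fix $\kappa$ with $C\kappa\le c/2$. The norms $|\cdot|_\kappa$ and $|\cdot|$ are now equivalent, with constants independent of $d$.

Use the notation of Appendix~\ref{app:main}. When $|e_k|\le1$, Lemma~\ref{lem:step} gives $d\,\E_kD=f(\cS^k)-f(\bS(k/d))+O(d^{-1/2})$ and $\E_k|D|^2\le C/d^2$. Expanding the square, and then maximising the added terms over $|e_k|_\kappa$,
\[
\E_k|e_{k+1}|_\kappa^2\le|e_k|_\kappa^2-\frac cd|e_k|_\kappa^2+\frac{C}{d^{3/2}}|e_k|_\kappa+\frac{C}{d^2}\le|e_k|_\kappa^2+\frac{C}{d^2}.
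\]
Freezing at $\tau$ and summing from $e_0=0$ gives $\E|e_{n\wedge\tau}|_\kappa^2\le CT/d$. Hence $r^2\,\PP(\tau\le n)\le CT/d$. \qed

\end{document}
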